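\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\mult}{\operatorname{mult}}
\newtheorem{remark}{Remark}

\title{The number of distinct eigenvalues of commuting matrices after perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farrell proved that an update of rank $r$ gives a diagonalizable matrix with $k$ distinct eigenvalues at most $rk$ new ones. We determine how far this can be improved for the joint eigenvalues of $s\ge2$ commuting diagonalizable complex matrices, when the updated matrices also commute. If the $k$ joint eigenvalues are in general position, the largest possible number of new ones is $r\min\{k^{1/s},r^{1/(s-1)}\}$, up to factors depending only on $s$. The lower bound holds for every spectrum, so no hypothesis on the location of the eigenvalues gives a better order. For $s=2$ and every spectrum, the best coefficient of $r$ is the reciprocal of the Seshadri constant of the spectrum. Hence the bound $r\sqrt k$, for pairs with $k\ge10$ very general eigenvalues, is equivalent to Nagata's conjecture on plane curves. We give consequences for Krylov methods and for displacement rank in several variables.
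\end{abstract}

\begin{keywords}
distinct eigenvalues, commuting matrices, low rank perturbation, Seshadri constants, displacement rank.
\end{keywords}

\begin{AMS}
15A18, 15A27, 14C20, 65F10
\end{AMS}

\section{Distinct joint eigenvalues after perturbation}
Farrell \cite{farrell} showed that if a matrix $A$ has $k$ distinct eigenvalues and defectivity $d(A)$, then an update of rank $r$ leaves it with at most $k+rk+d(A)$ distinct eigenvalues. Xu \cite{xu} and Wang and Wu \cite{wangwu} subtracted terms that depend on the updated matrix. The term $rk$ cannot be reduced for a single matrix, wherever its eigenvalues lie, as the known descriptions of the attainable spectra show \cite{thompson,merzel}. For commuting matrices, the closest work we know concerns updates that preserve normality \cite{glebsky,silva}, a normal matrix being a commuting Hermitian pair. For general commuting matrices, the best earlier estimate we know comes from applying the bounds above to a generic linear combination, and it again contains $rk$. Here we replace this $k$ by the degree of equations defining the joint spectrum (Theorem \ref{thm:main}), find the optimal order for spectra in general position (Theorem \ref{thm:order}), and find the optimal coefficient for every spectrum of a pair (Theorem \ref{thm:pairs}).

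Throughout, $A=(A_1,\dots,A_s)$ and $C=(C_1,\dots,C_s)$ are tuples in $\C^{n\times n}$ with
\[
A_iA_j=A_jA_i,\qquad C_iC_j=C_jC_i\qquad(1\le i,j\le s),
\]
and $B=C-A$. The $A_i$ need not commute with the $C_j$. In a simultaneous triangular form of $A$, each diagonal position gives a point of $\C^s$. These points are the \emph{joint eigenvalues}, and $\Lambda(A)$ denotes the set they form. The algebraic multiplicity $m_a(A,\lambda)$ is the number of positions that give $\lambda$, and the geometric multiplicity is $m_g(A,\lambda)=\dim\bigcap_i\ker(A_i-\lambda_iI)$.

\begin{definition}[Defectivity and rank]
The defectivity of $A$ is $d(A)=n-\sum_\lambda m_g(A,\lambda)$, and $A$ is diagonalizable if $d(A)=0$. The rank of the update, $\rk(B)$, is the rank of the $sn\times n$ matrix obtained by stacking $B_1,\dots,B_s$.
\end{definition}

Thus $\rk(B)$ is the codimension of the common kernel of the $B_i$. It lies between $\max_i\rk(B_i)$ and $\sum_i\rk(B_i)$. We count new eigenvalues with multiplicity:
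\[
\nu=\sum_{\mu\notin\Lambda(A)}m_a(C,\mu),\qquad\text{so that}\qquad|\Lambda(C)|\le|\Lambda(A)|+\nu.
\]
Since the algebraic multiplicities of $C$ add up to $n$,
\begin{equation}\label{eq:nu}
\nu=d(A)+\sum_{\lambda\in\Lambda(A)}\big(m_g(A,\lambda)-m_a(C,\lambda)\big).
\end{equation}

\begin{definition}[Defining degree]
A finite set $S\subset\C^s$ is cut out in degree $D$ if it is the common zero set of a family of polynomials of total degree at most $D$.
\end{definition}

All our upper bounds use matrices of affine functions. For $L(x)=L_0+\sum_ix_iL_i$ with $L_i\in\C^{m\times m}$, put $L(A)=L_0\otimes I+\sum_iL_i\otimes A_i$. The difference $L(C)-L(A)$ vanishes on $\C^m\otimes\bigcap_i\ker B_i$, so
\begin{equation}\label{eq:linear}
\rk\big(L(C)-L(A)\big)\le m\,\rk(B).
\end{equation}

The next inequality is familiar for $s=1$. Expanding a polynomial in several variables term by term would cost a factor equal to the number of terms. We avoid this loss by linearizing with a generalized Clifford algebra, a classical device \cite{roby,hub}.

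\begin{lemma}\label{lem:rank}
If $p\in\C[x_1,\dots,x_s]$ has total degree at most $D\ge1$, then
\[
\rk\big(p(C)-p(A)\big)\le D\,\rk(B).
\]
\end{lemma}
\begin{proof}
The $D$th powers of affine functions span the polynomials of degree at most $D$. Absorbing the coefficients, write $p=\ell_1^D+\dots+\ell_J^D$ with each $\ell_j$ affine.

Let $\omega=e^{2\pi\mathrm{i}/D}$, let $Z=\operatorname{diag}(1,\omega,\dots,\omega^{D-1})$, and let $U$ be the cyclic shift with $ZU=\omega UZ$. The matrices
\[
G_j=Z^{\otimes(j-1)}\otimes U\otimes I_D^{\otimes(J-j)}
\]
have size $m=D^J$ and satisfy $G_j^D=I$ and $G_jG_i=\omega G_iG_j$ for $i<j$. If $YX=\omega XY$, then $(X+Y)^D=X^D+Y^D$, because the intermediate Gaussian binomial coefficients vanish at a primitive $D$th root of unity. By induction on the number of terms, $L(x)=\sum_j\ell_j(x)G_j$ satisfies
\[
L(x)^D=p(x)I_m.
\]
This polynomial identity may be evaluated at any commuting tuple. Therefore
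\begin{align*}
I_m\otimes\big(p(C)-p(A)\big)&=L(C)^D-L(A)^D\\
&=\sum_{j=0}^{D-1}L(C)^j\big(L(C)-L(A)\big)L(A)^{D-1-j}.
\end{align*}
The left side has rank $m\,\rk(p(C)-p(A))$. By \eqref{eq:linear}, the right side has rank at most $Dm\,\rk(B)$.
\end{proof}

\begin{theorem}\label{thm:main}
If $\Lambda(A)$ is cut out in degree $D$, then $\nu\le D\,\rk(B)+d(A)$. In particular,
\begin{equation}\label{eq:main}
|\Lambda(C)|\le|\Lambda(A)|+D\,\rk(B)+d(A).
\end{equation}
\end{theorem}
\begin{proof}
Let $S$ be any nonempty finite set cut out in degree $D$. A generic linear combination $p$ of its defining polynomials vanishes on $S$ and at no point of $\Lambda(C)\setminus S$. Then
\[
\dim\ker p(A)\ge\sum_{\lambda\in S}m_g(A,\lambda),\qquad
\dim\ker p(C)\le\sum_{\lambda\in S}m_a(C,\lambda).
\]
Lemma \ref{lem:rank} gives
\begin{equation}\label{eq:subset}
\sum_{\lambda\in S}\big(m_g(A,\lambda)-m_a(C,\lambda)\big)\le D\,\rk(B).
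\end{equation}
Take $S=\Lambda(A)$ and use \eqref{eq:nu}.
\end{proof}

For $s=1$ the least admissible $D$ is $|\Lambda(A)|$, and \eqref{eq:main} is Farrell's bound.

\begin{remark}\label{rem:grid}
Equality occurs in \eqref{eq:main} for all $s,D\ge1$, every rank $r\ge1$ and every defectivity $d\ge0$. Let $h(z)=\prod_{j=1}^D(z-j)$. Let $A_1$ be the direct sum of $r-1$ companion matrices of $h$ and one of $(z-1)^dh$, and let $A_i=C_i=I$ for $i>1$. Changing one column of each block gives a matrix $C_1$ with $Dr+d$ distinct eigenvalues, none of them a root of $h$. Now append to both tuples a diagonal tuple with spectrum $\{1,\dots,D\}^s$. This grid is cut out by $h(x_1),\dots,h(x_s)$.
\end{remark}

\section{Lower bounds for every spectrum}
From now on $s\ge2$. Fix a set $\Lambda\subset\C^s$ of $k\ge1$ points.

\begin{definition}[Optimal growth]
For $r\ge1$, let $N(\Lambda,r)$ be the largest value of $|\Lambda(C)|-k$ over commuting tuples $A$ and $C$ of any common size such that $A$ is diagonalizable, $\Lambda(A)=\Lambda$ and $\rk(C-A)\le r$. Let $\gamma(\Lambda)=\sup_rN(\Lambda,r)/r$.
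\end{definition}

In other words, $\gamma(\Lambda)$ is the least coefficient for which $|\Lambda(C)|\le k+\gamma(\Lambda)\rk(B)$ holds for all such tuples. Farrell's theorem gives $\gamma(\Lambda)\le k$.

\begin{definition}[Seshadri constant]
The Seshadri constant of $\Lambda$ is
\[
\varepsilon(\Lambda)=\inf_\Gamma\frac{\deg\Gamma}{\sum_{\lambda\in\Lambda}\mult_\lambda\Gamma},
\]
where $\Gamma$ ranges over the irreducible algebraic curves in $\C^s$ that meet $\Lambda$.
\end{definition}

We recall the standard inequality
\begin{equation}\label{eq:seshadri}
\varepsilon(\Lambda)\le k^{-1/s}.
\end{equation}
Indeed, let $\mathcal H$ be the hyperplane class and $\mathcal E$ the sum of the exceptional divisors on the blow-up of $\mathbb P^s$ at $\Lambda$. The class $\mathcal H-\varepsilon(\Lambda)\mathcal E$ is nef, so its top self-intersection $1-k\varepsilon(\Lambda)^s$ is nonnegative by Kleiman's theorem \cite[\S\S1.4, 5.1]{lazarsfeld}.

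We use the following notation for an irreducible curve $\Gamma\subset\C^s$ of degree $e$. The normalization of its projective closure is a compact Riemann surface $X$, of genus $g$ say. The coordinates $x_i$ are meromorphic functions on $X$. Their poles are bounded by the divisor $H$ of degree $e$ cut by the hyperplane at infinity. For $\lambda\in\C^s$, the divisor
\[
E_\lambda=\sum_{\xi\in X:\ x(\xi)=\lambda}\Big(\min_i\operatorname{ord}_\xi(x_i-\lambda_i)\Big)\,\xi
\]
has degree $\mult_\lambda\Gamma$. Finally, the line bundles of degree $g-1$ with a nonzero section form a proper closed subset of the irreducible variety $\operatorname{Pic}^{g-1}(X)$, namely the theta divisor.

The construction below performs Lagrange interpolation on $X$. Interpolation in bundles on curves is an established tool for commuting operators; see Ball and Vinnikov \cite{ball}.

\begin{theorem}\label{thm:curve}
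Let $\Gamma_1,\dots,\Gamma_l\subset\C^s$ be irreducible curves, with repetitions allowed, whose degrees add up to at most $r$. Then
\[
N(\Lambda,r)\ge\sum_{j=1}^l\sum_{\lambda\in\Lambda}\mult_\lambda\Gamma_j.
\]
\end{theorem}
\begin{proof}
First consider one curve $\Gamma$ of degree $e$ that meets $\Lambda$. Put $P=\sum_{\lambda\in\Lambda}E_\lambda$ and $n=\deg P$. Let $Q$ be a sum of $n$ points of $X$ with distinct images in $\C^s\setminus\Lambda$. Avoiding two translates of the theta divisor, choose a line bundle $\mathcal L$ of degree $n+g-1$ with
\[
H^0(\mathcal L(-P))=H^0(\mathcal L(-Q))=0.
\]
The space $V=H^0(\mathcal L)$ has dimension at least $n$ by Riemann--Roch. It restricts injectively to each of the $n$-dimensional spaces $H^0(\mathcal L|_P)$ and $H^0(\mathcal L|_Q)$. Both restrictions are therefore isomorphisms.

Let $A_i$ and $C_i$ be the operators on $V$ that correspond to multiplication by $x_i$ on $P$ and on $Q$, respectively. Each of the tuples $A$ and $C$ is commuting. Since $x_i-\lambda_i$ vanishes on the divisor $E_\lambda$, the tuple $A$ is diagonalizable with eigenvalues in $\Lambda$. The eigenvalues of $C$ are the $n$ images of the points of $Q$. If $\sigma\in H^0(\mathcal L(-H))$, then $x_i\sigma\in V$, and so
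\[
A_i\sigma=x_i\sigma=C_i\sigma\qquad(1\le i\le s).
\]
These $\sigma$ form a subspace of codimension at most $e$ in $V$. Hence $\rk(C-A)\le e$.

For several curves, take the direct sum of these constructions, choosing all the new eigenvalues distinct. Finally, append to both tuples a diagonal tuple with spectrum $\Lambda$.
\end{proof}

\begin{corollary}\label{cor:gamma}
For every $\Lambda$,
\[
\gamma(\Lambda)\ge1/\varepsilon(\Lambda)\ge k^{1/s}.
\]
If $\Lambda$ has $k=D^s$ points and is cut out in degree $D$, then $\gamma(\Lambda)=k^{1/s}$. If $\Lambda$ lies on a line, then $\gamma(\Lambda)=k$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:curve} to one curve at a time and use \eqref{eq:seshadri}. The second claim then follows from Theorem \ref{thm:main}. For the third, take the line as the curve.
\end{proof}

The second case includes the solution set of a generic system of $s$ equations of degree $D$. The third shows that any improvement on $rk$ needs a hypothesis on the spectrum.

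\begin{definition}[General position]
The set $\Lambda$ is in general position if, for every $t\ge0$ and every $S\subset\Lambda$ with $|S|\le\binom{t+s}{s}$, arbitrary values on $S$ can be interpolated by a polynomial of degree at most $t$.
\end{definition}

This asks that finitely many Vandermonde matrices have full row rank, so it holds on a Zariski open dense set of configurations.

\begin{theorem}\label{thm:order}
Let $r\ge1$ and $u=\min\{k^{1/s},r^{1/(s-1)}\}$.
\begin{enumerate}
\item[(a)] If $\Lambda(A)=\Lambda$ is in general position and $\rk(B)\le r$, then $\nu\le(s+1)ru+d(A)$. In particular, $N(\Lambda,r)\le(s+1)ru$.
\item[(b)] For every set $\Lambda$ of $k$ points, $N(\Lambda,r)\ge ru/(4\,s!)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first note that a set $S$ in general position with $|S|\le\binom{t+s}{s}$ is cut out in degree $t+1$. Choose Lagrange polynomials $\ell_\lambda$, $\lambda\in S$, of degree at most $t$. The polynomials $(x_i-\lambda_i)\ell_\lambda$ and $1-\sum_\lambda\ell_\lambda$ vanish on $S$ and have no other common zero.

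(a) Let $S=\{\lambda:m_g(A,\lambda)>m_a(C,\lambda)\}$. If $S$ is empty, then $\nu\le d(A)$ by \eqref{eq:nu}. Otherwise let $t\ge0$ be least with $|S|\le\binom{t+s}{s}$. By \eqref{eq:nu} and \eqref{eq:subset},
\[
\nu\le(t+1)r+d(A),\qquad|S|\le(t+1)r.
\]
If $t\ge1$, minimality gives
\[
\frac{t^{s-1}(t+1)}{s!}\le\binom{t-1+s}{s}<|S|\le\min\{k,(t+1)r\}.
\]
Thus $t^s<s!\,k$ and $t^{s-1}<s!\,r$. Since $s!\le s^{s-1}$, we get $t\le su$, which also holds when $t=0$. As $u\ge1$, it follows that $t+1\le(s+1)u$.

(b) We claim that every nonempty set $S$ of at most $\binom{D-1+s}{s}$ points lies on a union of curves of total degree at most $D^{s-1}$. If $S$ is in general position, it is cut out in degree $D$. Choose $s-1$ linear combinations of the defining polynomials in turn, each vanishing identically on no component of the zero set of the previous ones. Their common zero set has pure dimension one and contains $S$. Its degree is at most $D^{s-1}$ by B\'ezout's inequality.

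An arbitrary $S$ is a limit of sets in general position. Effective one-dimensional cycles of a given degree in $\mathbb P^s$ form a projective Chow variety, and incidence with a point is a closed condition \cite[Chapter~4]{gkz}. A subsequence of the curves just constructed therefore converges to a cycle through $S$. Discarding its components at infinity proves the claim.

Take $D=\lfloor u\rfloor\ge u/2$, so that $D^s\le k$ and $D^{s-1}\le r$. Choose $S\subset\Lambda$ with
\[
|S|=\min\Big\{k,\binom{D-1+s}{s}\Big\}\ge\frac{D^s}{s!}.
\]
Repeat the curves through $S$ a total of $\lfloor r/D^{s-1}\rfloor\ge r/(2D^{s-1})$ times. Theorem \ref{thm:curve} gives $N(\Lambda,r)\ge rD/(2\,s!)\ge ru/(4\,s!)$.
\end{proof}

In particular, a diagonalizable tuple with spectrum in general position acquires at most $(s+1)r^{s/(s-1)}$ new eigenvalues, however many it had before and whatever their multiplicities.

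\section{The optimal coefficient for two matrices}
For pairs, the examples of Theorem \ref{thm:curve} give the exact value of $\gamma(\Lambda)$. To see this we apply \eqref{eq:linear} to determinantal representations of singular plane curves. The following lemma is known: the method goes back to Dixon \cite{dixon}, and such representations are called maximally generated by Kerner and Vinnikov \cite{kerner}. We include a proof.

\begin{lemma}\label{lem:det}
Let $f\in\C[x,y]$ have degree $e\ge1$. There is an $e\times e$ matrix $L(x,y)$ of affine functions such that, at every $\lambda\in\C^2$, $\dim\ker L(\lambda)$ equals the order of vanishing of $f$.
\end{lemma}
\begin{proof}
By taking direct sums we may assume that $f$ is irreducible, with zero set $\Gamma$. After a linear change of coordinates, $f$ contains the term $y^e$. The polar divisor of $x$ on $X$ is then exactly $H$.

Choose a line bundle $\mathcal M$ of degree $g-1$ with $H^0(\mathcal M)=0$. By Riemann--Roch, $H^1(\mathcal M)=0$, and $\dim H^0(\mathcal M(jH))=je$ for $j\ge0$. Put $W=H^0(\mathcal M(H))$. If $\tau,\tau'\in W$ and $\tau+x\tau'=0$, then $\tau'$ has no poles as a section of $\mathcal M$, so $\tau'=0$. Counting dimensions gives
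\[
H^0(\mathcal M(2H))=W\oplus xW.
\]
Let $\sigma$ be a column vector whose entries are a basis of $W$. Then $y\sigma=(M_0+xM_1)\sigma$ for constant matrices $M_0$ and $M_1$. Put $L=yI-M_0-xM_1$. Its determinant has degree $e$ and vanishes on $\Gamma$, so it is a nonzero constant multiple of $f$. Hence $\dim\ker L(\lambda)\le\mult_\lambda\Gamma$ everywhere.

Conversely, let $\lambda\in\Gamma$. The zero divisor $H'$ of $x-\lambda_1$ is linearly equivalent to $H$, so no nonzero element of $W$ vanishes on $H'$. Restriction of $W$ to $H'$ is thus an isomorphism. Since $E_\lambda\le H'$, restriction to $E_\lambda$ is onto, and its kernel has dimension $e-\mult_\lambda\Gamma$. Every entry of $L(\lambda)\sigma=(L(\lambda)-L)\sigma$ lies in this kernel. Therefore $\rk L(\lambda)\le e-\mult_\lambda\Gamma$.
\end{proof}

\begin{theorem}\label{thm:pairs}
Let $s=2$ and $\Lambda(A)=\Lambda$. Then
\[
\nu\le\frac{\rk(B)}{\varepsilon(\Lambda)}+d(A).
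\]
Consequently $\gamma(\Lambda)=1/\varepsilon(\Lambda)$ for every nonempty finite $\Lambda\subset\C^2$.
\end{theorem}
\begin{proof}
We have $\varepsilon(\Lambda)\ge1/k>0$ by Corollary \ref{cor:gamma}. Let $t$ be rational with $0<t<\varepsilon(\Lambda)$. On the blow-up of $\mathbb P^2$ at $\Lambda$, the class $\mathcal H-t\mathcal E$ has self-intersection $1-kt^2>0$ by \eqref{eq:seshadri}. It has degree $t$ on each exceptional curve, and positive degree on every other irreducible curve by the definition of $\varepsilon(\Lambda)$. It is therefore ample by the Nakai--Moishezon criterion \cite[\S1.2]{lazarsfeld}.

Choose a very ample multiple $e\mathcal H-m\mathcal E$, where $m/e=t$. A general member of its linear system contains neither an exceptional curve nor the line at infinity, and it avoids $\Lambda(C)\setminus\Lambda$. We obtain a polynomial of degree $e$ that vanishes to order exactly $m$ at every point of $\Lambda$ and is nonzero on $\Lambda(C)\setminus\Lambda$. Let $L$ be the matrix given by Lemma \ref{lem:det}.

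Tensoring $\ker L(\lambda)$ with the joint eigenspaces of $A$ shows that
\[
\dim\ker L(A)\ge m\,(n-d(A)).
\]
The matrix $L(C)$ is similar to a block triangular matrix with diagonal blocks $L(\mu)$, where $\mu$ runs over the eigenvalues of $C$ with multiplicity. Its nullity is at most the sum of theirs, so
\[
\dim\ker L(C)\le m\,(n-\nu).
\]
By \eqref{eq:linear}, $m(\nu-d(A))\le e\,\rk(B)$. Letting $t$ tend to $\varepsilon(\Lambda)$ proves the bound. Corollary \ref{cor:gamma} gives the reverse inequality for $\gamma(\Lambda)$.
\end{proof}

For $k\le9$ very general points of $\C^2$, the classical values of $\varepsilon$ \cite{szemberg} give the following replacements for the coefficient $k$.
\[
\begin{array}{c|ccccccccc}
k&1&2&3&4&5&6&7&8&9\\ \hline
\gamma(\Lambda)&1&2&2&2&5/2&5/2&8/3&17/6&3
\end{array}
\]
Here ``very general'' means outside a countable union of proper algebraic sets of configurations. Nagata's conjecture \cite{nagata}, in its usual formulation by Seshadri constants \cite{szemberg}, is the statement that $\varepsilon(\Lambda)=1/\sqrt k$ for $k\ge10$ very general points. Nagata proved it when $k$ is a square.

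\begin{corollary}
Let $k\ge10$. Nagata's conjecture for $k$ points holds if and only if, for very general sets $\Lambda\subset\C^2$ of $k$ points,
\[
|\Lambda(C)|\le k+\sqrt k\,\rk(C-A)
\]
for all commuting pairs $A$ and $C$ with $A$ diagonalizable and $\Lambda(A)=\Lambda$. No set of $k$ points admits a coefficient smaller than $\sqrt k$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:pairs} with \eqref{eq:seshadri}.
\end{proof}

\begin{remark}
For $s\ge3$ we do not know whether $\gamma(\Lambda)=1/\varepsilon(\Lambda)$ always holds. For spectra in general position our results give $k^{1/s}\le\gamma(\Lambda)\le(s+1)k^{1/s}$.
\end{remark}

\section{Krylov iterations after an update that preserves commutativity}
In exact arithmetic, the degree of the minimal polynomial of a nonsingular matrix bounds the number of GMRES iterations \cite{saad}. A count of distinct eigenvalues does not by itself bound this degree, since the update may create Jordan blocks. Lemma \ref{lem:rank} controls these blocks as well.

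\begin{theorem}\label{thm:krylov}
Let $A$ be diagonalizable. Suppose that $\Lambda(A)$ is the common zero set of polynomials of degree at most $D$ whose gradients span $\C^s$ at each point of $\Lambda(A)$. Then, for every polynomial $q$, the minimal polynomial of $q(C)$ has degree at most $|\Lambda(A)|+D\,\rk(B)$.
\end{theorem}
\begin{proof}
For $\lambda\in\Lambda(A)$, let $V_\lambda$ be the joint generalized eigenspace of $C$. Let $j_\lambda\ge0$ be least such that all monomials of degree $j_\lambda$ in the matrices $C_i-\lambda_iI$ vanish on $V_\lambda$. Then $(q(C)-q(\lambda)I)^{j_\lambda}$ vanishes on $V_\lambda$. The remaining generalized eigenspaces have total dimension $\nu$, so the degree in question is at most $\nu+\sum_\lambda j_\lambda$.

Let $p$ be a generic linear combination of the defining polynomials. If $V_\lambda\ne0$, then on $V_\lambda$
\[
p(C)^{j_\lambda-1}=\Big(\sum_i\partial_ip(\lambda)\,(C_i-\lambda_iI)\Big)^{j_\lambda-1}.
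\]
By minimality of $j_\lambda$, the right side is a nonzero polynomial in $\nabla p(\lambda)$. Since the gradients span $\C^s$, it is nonzero for generic $p$. Thus the nilpotent operator $p(C)|_{V_\lambda}$ has rank at least $j_\lambda-1$. Moreover, $p(C)$ is invertible on the remaining generalized eigenspaces, and $p(A)=0$. Lemma \ref{lem:rank} now gives
\[
\nu+\sum_{\lambda\in\Lambda(A)}(j_\lambda-1)\le\rk p(C)\le D\,\rk(B),
\]
as required.
\end{proof}

The bound is attained by Remark \ref{rem:grid} with $d=0$ and a generic affine $q$. As an example, consider a Kronecker sum of $s$ diagonalizable matrices, each with $D$ distinct eigenvalues. Its terms commute, and their joint spectrum is a grid. After an update of rank $r$ that keeps the terms commuting and their sum nonsingular, GMRES needs at most $D^s+Dr$ iterations. Treating the sum as a single matrix with $D^s$ distinct eigenvalues gives $(r+1)D^s$.

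\section{Application: displacement rank in several variables}
Let $\{\xi_1,\dots,\xi_n\}$ and $\{\eta_1,\dots,\eta_n\}$ be disjoint sets of $n$ nodes in $\C^s$. Let $X_i$ and $Y_i$ be the diagonal matrices of their $i$th coordinates. Define the displacement rank of $T\in\C^{n\times n}$ as the rank of the tuple $(Y_iT-TX_i)_{i=1}^s$. In one variable the Cauchy matrix is invertible and has displacement rank one, a fact behind many fast algorithms \cite{kailath}. For nodes in general position in several variables, the displacement rank of an invertible matrix must grow with $n$.

\begin{corollary}
If the nodes $\xi_j$ are in general position, then every invertible $T$ has displacement rank at least $n^{1-1/s}/(s+1)$.
\end{corollary}
\begin{proof}
Put $A_i=X_i$ and $C_i=T^{-1}Y_iT$. Then $\rk(C-A)$ is the displacement rank $r$ of $T$, and $\nu=n$. Theorem \ref{thm:order}(a) gives $n\le(s+1)rn^{1/s}$.
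\end{proof}

Polynomial interpolation attains this order. Let $n=\binom{t+s}{s}$, let both sets of nodes be in general position, and let $T$ map the values of a polynomial of degree at most $t$ at the $\xi_j$ to its values at the $\eta_j$. Every $Y_iT-TX_i$ annihilates the values of polynomials of degree less than $t$. The displacement rank of $T$ is therefore at most
\[
\binom{t+s-1}{s-1}=\frac{sn}{t+s}\le s\,n^{1-1/s}.
\]
No other invertible linear transfer between these nodes improves on this by more than a factor depending only on $s$.

\begin{thebibliography}{99}

\bibitem{ball}
{\sc J.~A. Ball and V.~Vinnikov}, {\em Zero-pole interpolation for meromorphic matrix functions on an algebraic curve and transfer functions of 2D systems}, Acta Applicandae Mathematicae, 45 (1996), pp.~239--316.

\bibitem{dixon}
{\sc A.~C. Dixon}, {\em Note on the reduction of a ternary quantic to a symmetrical determinant}, Proceedings of the Cambridge Philosophical Society, 11 (1902), pp.~350--351.

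\bibitem{farrell}
{\sc P.~E. Farrell}, {\em The number of distinct eigenvalues of a matrix after perturbation}, SIAM Journal on Matrix Analysis and Applications, 37 (2016), pp.~572--576.

\bibitem{gkz}
{\sc I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky}, {\em Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.

\bibitem{glebsky}
{\sc L.~Glebsky and L.~M. Rivera}, {\em On low rank perturbations of complex matrices and some discrete metric spaces}, Electronic Journal of Linear Algebra, 18 (2009), pp.~302--316.

\bibitem{hub}
{\sc J.~Herzog, B.~Ulrich, and J.~Backelin}, {\em Linear maximal Cohen--Macaulay modules over strict complete intersections}, Journal of Pure and Applied Algebra, 71 (1991), pp.~187--202.

\bibitem{kailath}
{\sc T.~Kailath and A.~H. Sayed}, {\em Displacement structure: theory and applications}, SIAM Review, 37 (1995), pp.~297--386.

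\bibitem{kerner}
{\sc D.~Kerner and V.~Vinnikov}, {\em Determinantal representations of singular hypersurfaces in $\mathbb P^n$}, Advances in Mathematics, 231 (2012), pp.~1619--1654.

\bibitem{lazarsfeld}
{\sc R.~Lazarsfeld}, {\em Positivity in Algebraic Geometry I}, Springer, 2004.

\bibitem{merzel}
{\sc J.~L. Merzel, J.~Min\'a\v{c}, T.~T. Nguyen, and F.~W. Pasini}, {\em Spectral perturbation by rank-$m$ matrices}, arXiv:2306.10253, 2023.

\bibitem{nagata}
{\sc M.~Nagata}, {\em On the 14-th problem of Hilbert}, American Journal of Mathematics, 81 (1959), pp.~766--772.

\bibitem{silva}
{\sc R.~Reis da Silva and J.~H. Brandts}, {\em Normality preserving perturbations and augmentations and their effect on the eigenvalues}, arXiv:1103.0415, 2011.

\bibitem{roby}
{\sc N.~Roby}, {\em Alg\`ebres de Clifford des formes polynomes}, Comptes Rendus de l'Acad\'emie des Sciences de Paris, S\'erie A, 268 (1969), pp.~484--486.

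\bibitem{saad}
{\sc Y.~Saad and M.~H. Schultz}, {\em GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems}, SIAM Journal on Scientific and Statistical Computing, 7 (1986), pp.~856--869.

\bibitem{szemberg}
{\sc B.~Strycharz-Szemberg and T.~Szemberg}, {\em Remarks on the Nagata conjecture}, Serdica Mathematical Journal, 30 (2004), pp.~405--430.

\bibitem{thompson}
{\sc R.~C. Thompson}, {\em Invariant factors under rank one perturbations}, Canadian Journal of Mathematics, 32 (1980), pp.~240--245.

\bibitem{wangwu}
{\sc Y.~Wang and G.~Wu}, {\em Refined bounds on the number of distinct eigenvalues of a matrix after perturbation}, arXiv:1612.08369, 2016.

\bibitem{xu}
{\sc X.~Xu}, {\em An improved upper bound for the number of distinct eigenvalues of a matrix after perturbation}, Linear Algebra and its Applications, 523 (2017), pp.~109--117.

\end{thebibliography}

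\end{document}
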